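\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsthm,amsmath,amssymb}
\usepackage[authoryear,round]{natbib}
\usepackage[colorlinks,citecolor=blue,urlcolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}

\newcommand{\Bin}{\mathrm{Bin}}
\newcommand{\Unif}{\mathrm{Unif}}
\newcommand{\HC}{\mathrm{HC}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\ex}[1]{\mathbb{E}\left[#1\right]}

\title{The Impossibility Region of the Higher Criticism:\\ A Short Proof by Monotonicity}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Suppose that $n$ independent P-values are uniform except for a rare subset, and
that the non-null ones are specified only through the exponent of their
distribution function near zero. Donoho and Kipnis identified a region of the
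rarity/strength plane in which the Higher Criticism (HC) test is asymptotically
powerless. We give an elementary proof of their theorem that takes about a page.
Multiplying each non-null P-value by an independent uniform variable can only
increase HC, and a second moment identity shows that the sample so modified is
indistinguishable from a null sample. The argument uses no empirical process
theory and no assumption on densities. It gives a polynomial rate, and it applies
to every statistic that is monotone in the P-values.
\end{abstract}

\section{Background}
\label{sec:intro}

In a rare/weak testing problem, a small and unknown fraction of many hypotheses
is false, and none of the effects is large enough to be noticed on its own. For
normal means, \citet{Ingster1997} found the curve in the rarity/strength plane
below which such effects cannot be detected, and \citet{DonohoJin2004} showed that
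the Higher Criticism (HC) test succeeds everywhere above it. Lower bounds that
apply to all tests have since been obtained for general mixtures, under
assumptions on the likelihood ratio \citep{CaiWu2014,Kipnis2021}.

A bound on the distribution function of the non-null P-values does not control
the likelihood ratio, so it cannot rule out all tests. It can rule out particular
ones. \citet{AriasCastroYing2019} do this for tests that count the exceedances of
a single threshold. \citet{DitzhausJanssen2018} and \citet{Ditzhaus2019} show that
HC has no power on the detection boundary in various models; the criterion in the
latter paper is stated through the distribution function, for mutually contiguous
hypotheses. \citet{DonohoKipnis2024} derived an impossibility region for HC from
the tail exponent of the non-null P-values. Their proof, the only one we know of,
couples the two hypotheses and bounds the difference of the two empirical
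processes. It goes through fourteen lemmas on extreme order statistics, spacings,
discretization and exponential inequalities.

Here we prove their theorem from a single property of HC: it does not decrease
when a P-value is lowered. We may therefore replace the alternative by any other
with smaller P-values, and we choose one whose likelihood ratio is easy to handle.
Each non-null P-value is multiplied by an independent uniform variable. The
product has a density, and the second moment of this density is an explicit
integral of the original distribution function. In the impossibility region this
integral is small enough to defeat every test.

The ingredients are classical. Monotone rules for combining P-values go back to
\citet{Birnbaum1954}, and stochastic ordering is used to compare the power of
threshold tests in \citet[Proposition~1]{AriasCastroYing2019}. Products with a
uniform variable are the representation of monotone densities due to
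\citet{Khintchine1938}. Truncation followed by a second moment bound is the method
of \citet{Ingster1997}, and the coupling through a random set of non-null indices
is taken from \citet{DonohoKipnis2024}. What we add is the shrinking step, which
makes the second moment method applicable even when the original hypotheses are
perfectly distinguishable.

\section{Problem Formulation and Statement of the Main Result}
\label{sec:results}

\subsection{Rare/Weak Features}
We observe independent P-values $\pi_1,\ldots,\pi_n$ and test
\begin{subequations}
\label{eq:hyp}
\begin{align}
H_0 &:\quad \pi_i\sim\Unif(0,1), && i=1,\ldots,n, \label{eq:H0}\\
H_1^{(n)} &:\quad \pi_i\sim(1-\epsilon_n)\Unif(0,1)+\epsilon_n G_{n,i},
 && i=1,\ldots,n, \label{eq:H1}
\end{align}
\end{subequations}
where $\epsilon_n=n^{-\beta}$ and $0<\beta<1$. Each $G_{n,i}$ is a distribution on
$(0,1)$, and we write $G_{n,i}(t)=\Pr(X<t)$ for $X\sim G_{n,i}$. Non-null P-values
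are stochastically smaller than uniform, that is, $G_{n,i}(t)\geq t$ on $[0,1]$.
Their strength $r>0$ enters through the assumption that, for each fixed
$q\in(0,1]$,
\begin{equation}
\label{eq:tail}
\max_{1\leq i\leq n} G_{n,i}(n^{-q})\leq n^{-\alpha(q,r)+o(1)},
\end{equation}
where $\alpha(q,r)$ is non-increasing in $r$. For example, one-sided P-values for
normal means of size $\sqrt{2r\log n}$ satisfy \eqref{eq:tail} with
$\alpha(q,r)=(\sqrt q-\sqrt r)_+^2$.

\subsection{Higher Criticism}
Fix $\gamma_0\in(0,1)$ and let $\pi_{(1)}\leq\cdots\leq\pi_{(n)}$ be the ordered
P-values. The HC test rejects when
\[
\HC_n^\star\equiv\max_{1\leq i\leq\gamma_0 n}
\sqrt n\,\frac{i/n-\pi_{(i)}}{\sqrt{\pi_{(i)}(1-\pi_{(i)})}}
\]
exceeds a threshold. Call a statistic $T_n:(0,1)^n\to\mathbb R$ \emph{monotone} if
it is non-increasing in each coordinate. Then $\HC_n^\star$ is monotone: every
order statistic is non-decreasing in each coordinate, and for $c\in[0,1]$ the
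function
\[
\frac{c-p}{\sqrt{p(1-p)}}=c\sqrt{\frac{1-p}{p}}-(1-c)\sqrt{\frac{p}{1-p}}
\]
decreases in $p\in(0,1)$. The Bonferroni, Simes, Fisher and one-sided Berk--Jones
tests also reject for large values of monotone statistics.

\subsection{Impossibility of Detection}
A sequence $\{T_n\}$ is \emph{asymptotically powerless} if, whatever the
thresholds $h(n)$, the sum
$\Pr_{H_0}(T_n>h(n))+\Pr_{H_1^{(n)}}(T_n\leq h(n))$ tends to one. With the
convention $\sup\emptyset=0$, the boundary of Donoho and Kipnis is
\begin{equation}
\label{eq:rho}
\rho(\beta)\equiv\sup\left\{r>0\,:\,
\sup_{q\in(0,1]}\left(\frac{1+q}{2}-\alpha(q,r)-\beta\right)<0\right\}.
\end{equation}

\begin{theorem}
\label{thm:main}
In the problem \eqref{eq:hyp}, assume \eqref{eq:tail} and $r<\rho(\beta)$. Then
$\HC_n^\star$ is asymptotically powerless. More precisely, there are $\delta>0$
and $n_0$ such that, for all $n\geq n_0$, all monotone $T_n$ and all
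$h\in\mathbb R$,
\[
1-n^{-\delta}\leq\Pr_{H_0}(T_n>h)+\Pr_{H_1^{(n)}}(T_n\leq h)\leq 1.
\]
\end{theorem}

The first assertion is Theorem~2.1 of \citet{DonohoKipnis2024}, without its
requirement that the $G_{n,i}$ have continuous densities bounded by a constant
$C$. We also need no regularity of $\alpha$ in $q$, and no uniformity in $q$ of the
$o(1)$ term.

The direction of the inequality in \eqref{eq:tail} calls for a comment, because
their tail hypothesis appears in two forms. (Our references to their text are to
the arXiv version.) Theorem~\ref{thm:main} covers both.
\begin{itemize}
\item[(i)] Their proof uses the equality
$G_{n,i}(n^{-q})=n^{-\alpha(q,r)+o(1)}$, uniformly in $i$, which is their
equation~(18). This implies \eqref{eq:tail}.
\item[(ii)] Their equation~(2) displays only the half ``$\geq$'' of that equality.
This half cannot by itself limit the power, since it holds for every $G_{n,i}$
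supported on $(0,e^{-n})$, an alternative that HC detects. The statement read
literally thus rests on the density bound, with $C$ independent of $n$. In that
case $G_{n,i}(t)\leq Ct$, so \eqref{eq:tail} holds with $q$ in place of
$\alpha(q,r)$, and Theorem~\ref{thm:main} applies for every $r$ and every
$\beta>1/2$. This is the range of $\beta$ in which they work; it is forced by
$r<\rho(\beta)$ and their restriction $\alpha(q,r)\leq q$.
\end{itemize}

\section{Stylized Applications}
\label{sec:examples}

By Theorem~\ref{thm:main}, a test that is powerful below $\rho(\beta)$ must either
use structure absent from \eqref{eq:hyp} or fail to be monotone. We give an example
of each kind. Neither is used in Section~\ref{sec:proof}.

\subsection{Effects shared along rows}
Fix $k$ and arrange $kn$ P-values in $n$ rows of length $k$. Under the
alternative, each row is non-null with probability $\epsilon_n$, independently of
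the others. Given the non-null rows, the entries are independent, with law $G_n$ in
those rows and uniform elsewhere. Suppose that $G_n(t)\geq t$, that $G_n$ satisfies
\eqref{eq:tail}, and that $r<\rho(\beta)$. For normal means,
\citet[Section~3.1]{DonohoKipnis2024} observe that pooling each row yields a
powerful test when $r>\rho(\beta)/k$, and they state without proof that HC of the
$kn$ unpooled P-values is powerless. Monotonicity supplies a proof.

Let $\psi_n(m)$ be the probability that HC exceeds $h(n)$ when applied to $m$ draws
from $G_n$ and $kn-m$ uniform draws, all independent. Since HC is symmetric, its
size is $\psi_n(0)$ and its power is $\ex{\psi_n(kM)}$, where
$M\sim\Bin(n,\epsilon_n)$. Since HC is monotone, $\psi_n$ is non-decreasing. Choose
$\beta'<\beta$ with $r<\rho(\beta')$, and let $M'\sim\Bin(kn,(kn)^{-\beta'})$.
Chebyshev's inequality gives $\Pr(kM\leq M')\to1$, and hence
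\[
\psi_n(0)\leq\ex{\psi_n(kM)}\leq\ex{\psi_n(M')}+o(1)\leq\psi_n(0)+o(1).
\]
The last step is Theorem~\ref{thm:main} for $kn$ independent P-values with rarity
$\beta'$. It applies because
$G_n((kn)^{-q})\leq G_n(n^{-q})\leq(kn)^{-\alpha(q,r)+o(1)}$.

\subsection{Effects visible only to non-monotone tests}
Let $G_{n,i}=G$ be the law of a uniform variable rounded down to a power of $1/2$.
Then $t\leq G(t)\leq 2t$, so \eqref{eq:tail} holds with $\alpha(q,r)=q$, and all
monotone statistics are powerless for $\beta\in(1/2,1)$. Yet the test that rejects
when some P-value is a power of $1/2$ has size zero and power
$1-(1-\epsilon_n)^n\to1$. Hence Theorem~\ref{thm:main} cannot be proved by bounding
the total variation distance between $H_0$ and $H_1^{(n)}$ themselves. Less
artificial models in which HC is suboptimal, with power-law tails, appear in
\citet{AriasCastroYing2019}.

\section{Proof of Theorem~\ref{thm:main}}
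\label{sec:proof}

\subsection{Coupling}
\label{sec:coupling}
Let the set $I$ contain each of $1,\ldots,n$ independently with probability
$\epsilon_n$. Take $U_i\sim\Unif(0,1)$ and $X_i\sim G_{n,i}$, independent of each
other and of $I$, and put
\[
Q_i^{(0)}\equiv U_i,\qquad
Q_i^{(1)}\equiv\begin{cases}X_i,& i\in I,\\ U_i,& i\notin I,\end{cases}
\qquad
W_i\equiv\begin{cases}X_i,& i\in I\text{ and }X_i\geq 1/n,\\
1,&\text{otherwise.}\end{cases}
\]
The vectors $Q^{(0)}$ and $Q^{(1)}$ follow $H_0$ and $H_1^{(n)}$, respectively.
Define the \emph{shrunken} P-values by $\tilde Q_i\equiv U_iW_i$. Since
$U_iX_i\leq X_i$,
\begin{equation}
\label{eq:order}
\tilde Q_i\leq Q_i^{(1)}\text{ for all }i,\quad\text{on the event }
\Omega_n\equiv\{X_i\geq 1/n\text{ for all }i\in I\}.
\end{equation}
So on $\Omega_n$, a monotone test that rejects $Q^{(1)}$ also rejects $\tilde Q$.
We will show that $\Omega_n$ is likely and that the law of $\tilde Q$ is close to
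$H_0$.

\subsection{Preliminaries}
The first lemma expresses the second moment of a density through a distribution
function.

\begin{lemma}
\label{lem:product}
Let $W$ take values in $(0,1]$ and let $U\sim\Unif(0,1)$ be independent of $W$.
Then $UW$ has a density $\ell$ on $(0,1)$, and
\[
\int_0^1\ell(x)^2\,dx=1+\int_0^1\frac{\Pr(W<t)^2}{t^2}\,dt .
\]
\end{lemma}

\subsubsection*{Proof of Lemma~\ref{lem:product}}
Given $W$, the product is uniform on $(0,W)$, so $\ell(x)=\ex{\one(x<W)/W}$. With
$W'$ an independent copy of $W$, Tonelli's theorem gives
\[
\int_0^1\ell(x)^2\,dx=\ex{\frac{\min(W,W')}{WW'}}=\ex{\frac{1}{\max(W,W')}}
=1+\ex{\int_{\max(W,W')}^1\frac{dt}{t^2}}.
\]
The claim follows because $\Pr(\max(W,W')<t)=\Pr(W<t)^2$. \qed

\medskip
The second lemma restates the condition $r<\rho(\beta)$ on the scale of P-values.

\begin{lemma}
\label{lem:envelope}
Under the assumptions of Theorem~\ref{thm:main}, we have $\beta>1/2$, and there is
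$\eta>0$ such that, for all large $n$,
\[
\epsilon_nG_{n,i}(t)\leq n^{-\eta}\sqrt{t/n},\qquad
1/n\leq t\leq1,\quad 1\leq i\leq n.
\]
\end{lemma}

\subsubsection*{Proof of Lemma~\ref{lem:envelope}}
As $\alpha$ is non-increasing in $r$, the inner supremum in \eqref{eq:rho} is
negative at $r$. Choose $\eta$, the reciprocal of a positive integer, such that
\[
\beta+\alpha(q,r)\geq\frac{1+q}{2}+3\eta,\qquad 0<q\leq1.
\]
From $G_{n,i}(t)\geq t$ and \eqref{eq:tail} we get $\alpha(q,r)\leq q$, so letting
$q\downarrow0$ gives $\beta\geq1/2+3\eta$. Consequently, for large $n$ and all $i$,
\[
\epsilon_nG_{n,i}(n^{-q})\leq n^{-2\eta}\sqrt{n^{-q}/n},\qquad
q\in\{0,\eta,2\eta,\ldots,1\}.
\]
For $q=0$ this follows from the bound on $\beta$, and for the finitely many other
values from \eqref{eq:tail}. Given $t\in[1/n,1]$, pick $q$ in this set with
$t\leq n^{-q}\leq n^{\eta}t$ and use $G_{n,i}(t)\leq G_{n,i}(n^{-q})$. \qed

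\subsection{Completion of the Proof}
Let $n$ be large. By the union bound and Lemma~\ref{lem:envelope} at $t=1/n$,
\begin{equation}
\label{eq:Omega}
\Pr(\Omega_n^c)\leq\sum_{i=1}^n\epsilon_nG_{n,i}(1/n)\leq n^{-\eta}.
\end{equation}
The probability $\Pr(W_i<t)$ vanishes for $t\leq1/n$ and is at most
$\epsilon_nG_{n,i}(t)$ for $t\leq1$. By the two lemmas, the density $\ell_i$ of
$\tilde Q_i$ satisfies
\[
\int_0^1\ell_i(x)^2\,dx\leq1+\frac{n^{-2\eta}}{n}\int_{1/n}^1\frac{dt}{t}
=1+\frac{n^{-2\eta}\log n}{n}.
\]
The $\tilde Q_i$ are independent, so $\tilde Q$ has density
$L(x)=\prod_i\ell_i(x_i)$ on $(0,1)^n$, while $Q^{(0)}$ has density $1$. By the
Cauchy--Schwarz inequality, every Borel set $A$ obeys
\begin{equation}
\label{eq:TV}
\bigl|\Pr(\tilde Q\in A)-\Pr(Q^{(0)}\in A)\bigr|
\leq\int|L-1|\leq\Bigl(\int L^2-1\Bigr)^{1/2}\leq d_n,
\end{equation}
where $d_n\equiv(\exp(n^{-2\eta}\log n)-1)^{1/2}=O(n^{-\eta}\sqrt{\log n})$.

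Now let $T_n$ be monotone and $h\in\mathbb R$. From \eqref{eq:order},
\eqref{eq:Omega} and \eqref{eq:TV},
\[
\Pr_{H_1^{(n)}}(T_n>h)\leq\Pr\bigl(T_n(\tilde Q)>h\bigr)+n^{-\eta}
\leq\Pr_{H_0}(T_n>h)+d_n+n^{-\eta}.
\]
In the other direction, each mixture in \eqref{eq:H1} is stochastically smaller
than uniform. Applying its quantile function to $U_i$ therefore produces a sample
from $H_1^{(n)}$ that lies coordinatewise below $Q^{(0)}$, and so
\begin{equation}
\label{eq:unbiased}
\Pr_{H_1^{(n)}}(T_n>h)\geq\Pr_{H_0}(T_n>h).
\end{equation}
These two bounds prove Theorem~\ref{thm:main}, with $\delta=\eta/2$. \qed

\subsection{The Coupled HC Statistics}
Donoho and Kipnis reach their main theorem through their Theorem~4.1, which says
that $\Pr(\HC_n^\star(Q^{(1)})>\HC_n^\star(Q^{(0)})+c)\to0$ for each $c>0$. That
route needs some additional care, because the null fluctuations of HC are
themselves of vanishing order $(\log\log n)^{-1/2}$ \citep{Jaeschke1979}. The proof
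above avoids the issue by comparing rejection probabilities directly. For
completeness, we show that it also yields their intermediate result. Only here do
we use a fact about the null distribution of HC, namely that
$\HC_n^\star/\sqrt{2\log\log n}\to1$ in probability under $H_0$
\citep[Theorem~1.1]{DonohoJin2004}.

\begin{corollary}
\label{cor:coupled}
Under the assumptions of Theorem~\ref{thm:main},
$\HC_n^\star(Q^{(1)})-\HC_n^\star(Q^{(0)})\to0$ in probability.
\end{corollary}

\subsubsection*{Proof of Corollary~\ref{cor:coupled}}
Write $S_j=\HC_n^\star(Q^{(j)})$ for $j=0,1$, and $\tilde S=\HC_n^\star(\tilde Q)$.
On $\Omega_n$, the vector $\tilde Q$ lies below both $Q^{(0)}$ and $Q^{(1)}$, so
$S_j\leq\tilde S$. By \eqref{eq:Omega}, \eqref{eq:TV} and \eqref{eq:unbiased}, for
every $h$,
\[
\Pr(S_j\leq h<\tilde S)\leq\Pr(\tilde S>h)-\Pr(S_j>h)+\Pr(\Omega_n^c)
\leq d_n+n^{-\eta}.
\]
The null limit just quoted and \eqref{eq:TV} give $\Pr(0<\tilde S<\log n)\to1$. Fix
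$c>0$. If $0<\tilde S<\log n$ and $\tilde S-S_j>c$, then $S_j\leq h<\tilde S$ for
some integer multiple $h$ of $c$ in $[0,\log n]$. Therefore
\[
\Pr(|\tilde S-S_j|>c)\leq\Bigl(1+\frac{\log n}{c}\Bigr)(d_n+n^{-\eta})+o(1)\to0,
\qquad j=0,1,
\]
and the claim follows. \qed

\medskip
The conclusion extends to any pair that agrees outside $I$ and in which each of
$Q^{(0)}$ and $Q^{(1)}$ has, given $I$, the same law as in
Section~\ref{sec:coupling}. Indeed, form a third vector by redrawing the
coordinates in $I$ uniformly and independently, and apply
Corollary~\ref{cor:coupled} twice: with $G_{n,i}$ to compare it to $Q^{(1)}$, and
with $\Unif(0,1)$ to compare it to $Q^{(0)}$.

\end{document}
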